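\documentclass{svproc}

\usepackage{url}
\usepackage{hyperref}
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{\mathbb{R}}\def\Pn{\mathbb{P}_n}\def\Eb{\bar E}
\def\Ecal{\mathcal{E}}\def\Pcal{\mathcal{P}}\def\Vcal{\mathcal{V}}\def\Kcal{\mathcal{K}}
\DeclareMathOperator{\sgn}{sgn}\DeclareMathOperator{\supp}{supp}

\begin{document}
\mainmatter
\title{Besov-Laplace priors as classifiers: exact rates for the excess misclassification risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact classification rates for Besov-Laplace priors}
\institute{}
\maketitle

\begin{abstract}
In this article, we determine how well Besov-Laplace posteriors classify. For classification surfaces in a Besov ball $B^\alpha_{pq}$, possibly discontinuous, and a margin condition of exponent $\kappa$, we find the exact worst-case rate of the excess misclassification risk as a function of the regularity and the scaling of the prior. For each regularity, exactly one scaling exponent attains the minimax rate $n^{-\alpha(1+\kappa)/(2\alpha+d+\kappa d/p)}$. When $p<\infty$, the tuning used in the literature to estimate the surface is polynomially sub-optimal for classification, and no tuning is optimal for both tasks. Choosing the scaling by validation gives the minimax rate adaptively, with no logarithmic loss. The proofs rest on a pointwise oracle inequality for the posterior in the logistic model, which requires no regularity of the ground truth.
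\end{abstract}

\section{Introduction}

In binary classification, one observes $n$ independent copies of a covariate $X\sim\mu$ and a label $Y\in\{0,1\}$, and seeks a rule $g$ that predicts the label of a new covariate. With $f_0(x)=\Pr(Y=1|X=x)$ the classification surface, the best rule is $g_0=1\{f_0\ge1/2\}$. Any other rule is judged by its excess risk
\begin{equation}\label{Eq:Excess}
\Ecal(g):=\Pr(g(X)\ne Y)-\Pr(g_0(X)\ne Y)=\int_{\{g\ne g_0\}}|2f_0-1|\,d\mu .
\end{equation}

When $f_0$ may have spikes or jumps, a natural Bayesian model is provided by the Besov-Laplace priors of Lassas et al.~\cite{LSS09}. They recover spatially inhomogeneous functions at rates that Gaussian priors cannot reach \cite{ADH21,AW24}. Giordano \cite{G25} brought them to classification, proving that a rescaled Besov-Laplace prior contracts at the minimax $L^2$-rate $n^{-\alpha/(2\alpha+d)}$ around $f_0\in B^\alpha_{11}([0,1]^d)$ when $\alpha>d$, a range in which $f_0$ is continuous. Dolmeta and Giordano \cite{DG25} obtained an adaptive version in $L^1$. In the white noise model, Dolera et al.~\cite{DFG24} found the exact contraction rates for all polynomial tunings. These results measure the error in a global norm, and they leave open whether the resulting \emph{classifier} is optimal.

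The behaviour of \eqref{Eq:Excess} depends on the margin condition $\mu(|f_0-1/2|\le t)\lesssim t^\kappa$ of Mammen and Tsybakov \cite{MT99}. Without it, classification is typically as hard as estimation \cite{Y99}. With it, Audibert and Tsybakov \cite{AT07} established the faster minimax rate $n^{-\alpha(1+\kappa)/(2\alpha+d)}$ for $\alpha$-H\"older surfaces and regular designs. For Besov surfaces with $d/p<\alpha\le2$ and arbitrary designs, Binev et al.~\cite{BCDD14} constructed tree classifiers with rate $(n/\log n)^{-\alpha(1+\kappa)/(2\alpha+d+\kappa\alpha)}$. Margin conditions have also been studied for Gibbs posteriors, which replace the likelihood by a loss function \cite{SM23}.

In this paper, we settle the question for the ordinary Besov-Laplace posterior. Our main result, Theorem \ref{Theo:Main}, gives matching upper and lower bounds on its excess risk for every regularity and every admissible polynomial scaling of the prior. It allows $\alpha\le d$, and covers surfaces of bounded variation in every dimension. A suitable prior, which need not even depend on $n$, attains the minimax rate
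$$
n^{-\frac{\alpha(1+\kappa)}{2\alpha+d+\kappa d/p}} .
$$
This is polynomially faster than the rate of \cite{BCDD14}, under our stronger assumption that the design density is bounded above and below. The prior of \cite{G25} attains it over H\"older classes, but misses it by a power of $n$ over $B^\alpha_{11}$. Theorem \ref{Theo:Conflict} shows that this loss is unavoidable within the family if the posterior is to contract optimally in $L^2$. Corollary \ref{Cor:Adapt} provides an adaptive classifier.

The optimal classification rate does not follow from $L^2$-contraction, and we need to control the posterior at individual points. Bounds of this kind usually exploit conjugacy, a product structure, or a likelihood expansion around a smooth truth, as in \cite{C14}. None of these is available here. We prove the required bound, Theorem \ref{Theo:Local}, by integrating by parts under the posterior along a nonlinear, spatially localised vector field. Integration by parts along vector fields was recently used for Bernstein-von Mises theorems and posterior contraction by Rosa \cite{R26}, and we borrow the exponential weight from Agmon's decay estimates for elliptic equations \cite{A82}. Section \ref{Sec:Discussion} discusses what remains open, and Section \ref{Sec:Proof} contains the proofs.

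\section{Binary classification with Besov-Laplace priors}

\subsection{Preliminaries and notation}\label{Sec:Notation}

All function spaces are over $I=[0,1]^d$. The symbols $\lesssim,\gtrsim,\simeq$ hide constants that depend neither on $n$ nor on the particular ground truth. Fix an integer $S$ larger than the indices $\alpha$ and $a$ below. For $\alpha>0$ and $p,q\in[1,\infty]$, set
$$
\|g\|_{B^\alpha_{pq}}:=\|g\|_p+\big\|\big(2^{l\alpha}\varpi_S(g,2^{-l})_p\big)_{l\ge0}\big\|_{\ell^q},
$$
where $\varpi_S(g,\cdot)_p$ is the $L^p$-modulus of smoothness of order $S$. Recall that $B^1_{11}\subset BV\subset B^1_{1\infty}$. Composition with a smooth function maps bounded subsets of $B^\alpha_{p\infty}\cap L^\infty$ to bounded subsets. This is \cite[Theorem 2.87]{BCD11} on $\R^d$, and it transfers to $I$ by Stein's extension operator.

Let $\{\psi_k\}$ be an orthonormal basis of $S$-regular, compactly supported, boundary-corrected wavelets; see \cite[Chapter 4.3]{GN16} and \cite[Chapter 3]{C03}. Each index $k$ has a resolution level $l\ge l_0$, with level $l_0$ reserved for the coarsest scaling functions. For $j>l_0$, the span $\Vcal_j$ of the levels $l<j$ contains the constants. It also has an orthonormal basis of scaling functions $\{\phi_k,\ k\in\Phi_j\}$, to which we assign level $j$. \emph{Whenever $k$ and $l$ appear together, $l$ is the level of $k$.}

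Put $v_l:=2^{-ld}$, and let $e_k$ denote $v_l^{1/2}\psi_k$ or $v_l^{1/2}\phi_k$. Then, for some centres $x_k\in I$,
$$
\|e_k\|_2^2=v_l,\quad \supp e_k\subseteq\{y:|y-x_k|\le C2^{-l}\},\quad \|\partial^\iota e_k\|_\infty\le C2^{l|\iota|}\ \ (|\iota|\le S),
$$
and a ball of radius $2^{-l}$ contains at most $C$ centres of level $l$. The orthogonal projection $\pi_j$ onto $\Vcal_j$ satisfies
\begin{equation}\label{Eq:Jackson}
\|\pi_jg\|_\infty\lesssim\|g\|_\infty,\qquad \|g-\pi_jg\|_p\lesssim2^{-j\alpha}\|g\|_{B^\alpha_{p\infty}} .
\end{equation}

\subsection{Likelihood, prior and posterior}

The data $D^{(n)}=\{(X_i,Y_i)\}_{i=1}^n$ are independent pairs with $X_i\sim\mu$ and $Y_i|X_i\sim\textnormal{Bernoulli}(f_0(X_i))$. We write $P_{f_0}^{(n)}$ and $E_{f_0}^{(n)}$ for their law and expectation. Throughout, for a constant $B>2$,
\begin{equation}\label{Eq:Bounded}
1/B\le d\mu/dx\le B,\qquad 1/B\le f_0\le1-1/B .
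\end{equation}
Thus $w_0:=H^{-1}\circ f_0$ is bounded, where $H(z)=1/(1+e^{-z})$ is the logistic link.

The prior $\Pi_n$ is the law of $f=H\circ W$, where, for independent $\xi_k$ with density $e^{-|z|}/2$,
\begin{equation}\label{Eq:Prior}
W=\tau_n\sum_k2^{-l(a-d/2)}\xi_k\psi_k,\qquad a>d,\quad \tau_n\simeq n^{\rho-1},\quad 0<\rho<a/d .
\end{equation}
The series almost surely converges uniformly. In the terminology of \cite{ADH21}, this prior is $(a-d)$-regular. The choice $\rho=1$ gives the non-rescaled prior of \cite{LSS09}, while \cite{G25} takes $a=\alpha$ and $\rho=2\alpha/(2\alpha+d)$. The posterior $\Pi_n(\cdot|D^{(n)})$ has density proportional to $\prod_if(X_i)^{Y_i}(1-f(X_i))^{1-Y_i}$ with respect to $\Pi_n$.

The classifier that minimises the posterior expected misclassification probability is
$$
\hat g_n:=1\{\hat f_n\ge1/2\},\qquad \hat f_n(x):=E^{\Pi_n}[H(W(x))|D^{(n)}].
$$
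We use only the fact that, for every $z\in\R$,
\begin{equation}\label{Eq:Lip}
|\hat f_n(x)-H(z)|\le E^{\Pi_n}\big[|W(x)-z|\,\big|D^{(n)}\big].
\end{equation}
All our results therefore hold as well if $\hat f_n$ is replaced by the estimator $H\circ E^{\Pi_n}[W|D^{(n)}]$ of \cite{G25}.

Two quantities govern the posterior at level $l$:
$$
N_l:=n2^{-ld},\qquad \theta_l:=\frac{2^{la}}{n\tau_n}\simeq n^{-\rho}2^{la}.
$$
The first is the order of the number of observations in a cube of side $2^{-l}$. The second will turn out to be the amplitude below which the posterior ignores features of that width. It corresponds to the threshold that appears coordinatewise in the white noise model \cite{DFG24}.

\section{Main results}\label{Sec:MainResults}

For $\alpha,\kappa>0$ and $p,q\in[1,\infty]$, let $\Pcal$ be the set of pairs $(f_0,\mu)$ satisfying \eqref{Eq:Bounded} and
$$
\|f_0\|_{B^\alpha_{pq}}\le B,\qquad \mu(|f_0-1/2|\le t)\le Bt^\kappa\quad\text{for all }t>0 .
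$$
Define the effective smoothness $\beta$ and the sequence $r_n$ by
$$
\beta:=\frac{\alpha}{1+\kappa/p},\qquad
r_n:=\max\Big\{n^{-\frac{\rho\beta}{\beta+a}},\ n^{-\frac{a-\rho d}{2a-d}}\Big\}.
$$
The lower bounds require smoothness and margin to be compatible, in the sense that
\begin{equation}\label{Eq:Range}
\kappa\beta<1,\qquad\text{or}\qquad \kappa\le1\ \text{ and }\ \kappa\beta<d .
\end{equation}
For $p=\infty$ these are, up to boundary cases, the restrictions familiar from \cite{AT07}: the lower bound there needs $\kappa\alpha\le d$, and a H\"older surface cannot cross the level $1/2$ inside $I$ if $\kappa\min\{\alpha,1\}>1$.

\begin{theorem}\label{Theo:Main}
Let the prior be as in \eqref{Eq:Prior}. For all $\alpha,\kappa>0$ and $p,q\in[1,\infty]$,
\begin{equation}\label{Eq:Upper}
\sup_{\Pcal}E_{f_0}^{(n)}\Ecal(\hat g_n)\lesssim r_n^{1+\kappa}.
\end{equation}
If \eqref{Eq:Range} holds and $B$ is large enough, then, as $n\to\infty$,
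$$
\sup_{\Pcal}E_{f_0}^{(n)}\Ecal(\hat g_n)\simeq r_n^{1+\kappa},
\qquad
\inf_{\tilde g_n}\sup_{\Pcal}E_{f_0}^{(n)}\Ecal(\tilde g_n)\simeq n^{-\frac{\beta(1+\kappa)}{2\beta+d}},
$$
where the infimum is over all classifiers based on $D^{(n)}$. In particular, $\hat g_n$ then attains the minimax rate if and only if
$$
\rho=\rho^*:=\frac{\beta+a}{2\beta+d}.
$$
\end{theorem}

For classification, a Besov ball thus behaves like a H\"older ball of smoothness $\beta$. The minimax exponent can be anticipated by inserting the $L^r$-rates of wavelet thresholding into the comparison inequality of \cite[Lemma 5.2]{AT07} and optimising over $r$. The main content of the theorem is the exact behaviour of the posterior, of which we note three instances.

First, the prior of \cite{G25} has worst-case excess risk of order
$$
n^{-\frac{2\alpha}{2\alpha+d}\cdot\frac{1+\kappa}{2+\kappa/p}} ,
$$
which is minimax only for $p=\infty$. For example, over $B^3_{11}([0,1]^2)$ with $\kappa=1$, its scaling $\tau_n=n^{-1/4}$ gives the rate $n^{-1/2}$, whereas $\tau_n=n^{-1/10}$ gives the optimal rate $n^{-3/5}$.

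Second, $\rho^*=1$ when $a=\beta+d$. A fixed, non-rescaled, $\beta$-regular prior is therefore minimax for classification. In contrast, optimal $L^2$-contraction over $B^\alpha_{11}$ in white noise requires rescaling \cite{DFG24}.

Third, for surfaces of bounded variation ($\alpha=p=1$), condition \eqref{Eq:Range} holds for every $\kappa$. The posterior then attains the minimax rate $n^{-(1+\kappa)/(2+d+\kappa d)}$ in every dimension. For $d=1$, upper bounds with exponents approaching this one were obtained by empirical risk minimisation in \cite[Section 5]{AT07}.

The optimal scaling can be learnt by the usual hold-out device, as in \cite[Section 5]{BCDD14}. Fix $a>d$. From the first $n_1=\lfloor n/2\rfloor$ observations, compute the classifiers with scalings $2^i/n_1$, $0\le i\le(a/d)\log_2n$. Let $\check g_n$ be one that makes the fewest errors on the remaining observations.

\begin{corollary}\label{Cor:Adapt}
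For all $\alpha\in(0,S)$, $\kappa>0$ and $p,q\in[1,\infty]$ with $\kappa\beta<d$, and all $B$,
$$
\sup_{\Pcal}E_{f_0}^{(n)}\Ecal(\check g_n)\lesssim n^{-\frac{\beta(1+\kappa)}{2\beta+d}} .
$$
\end{corollary}

Both the upper and the lower bound for $\hat g_n$ come from the next result. It says that the posterior at $x$ is within $O(\theta_j)$ of any $w^*\in\Vcal_j$ whose residual is below the thresholds near $x$. Polynomially large violations are allowed away from $x$.

\begin{theorem}\label{Theo:Local}
Let the prior be as in \eqref{Eq:Prior}, and fix $B$ and $M\ge1$. There are $C,c>0$ such that the following holds for all large $n$. Let $(f_0,\mu)$ satisfy \eqref{Eq:Bounded}, let $x\in I$ and $j>l_0$, and put $\Delta(y):=1+2^j|y-x|$. Suppose that $w^*\in\Vcal_j$ satisfies $\|w^*\|_\infty\le M$ and
\begin{equation}\label{Eq:Residual}
\Big|\int(f_0-H\circ w^*)e_k\,d\mu\Big|\le\tfrac18v_l\theta_l+Mv_j\theta_j\Delta(x_k)^M
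\end{equation}
for all $k\in\Phi_j$ and all wavelet indices $k$ of level $l\ge j$. Then
\begin{equation}\label{Eq:Local}
P_{f_0}^{(n)}\Big(E^{\Pi_n}\big[|W(x)-w^*(x)|\,\big|D^{(n)}\big]>C\theta_j\Big)\le Ce^{-cN_j\theta_j^2}+Ce^{-n^c}.
\end{equation}
\end{theorem}

To apply this with $w^*=\pi_jw_0$, fix $\nu>d$ and define the local bias
\begin{equation}\label{Eq:Bias}
b_j(x):=|w_0-\pi_jw_0|(x)+2^{jd}\int_I\frac{|w_0-\pi_jw_0|(y)}{(1+2^j|y-x|)^{\nu}}\,dy .
\end{equation}
Since $H$ is Lipschitz and $\Delta\simeq\Delta(x_k)$ on $\supp e_k$, the left side of \eqref{Eq:Residual} is at most a constant times $v_jb_j(x)\Delta(x_k)^\nu$. Hence \emph{whenever $b_j(x)\le\theta_j$, the bound \eqref{Eq:Local} holds with $w_0(x)$ in place of $w^*(x)$}. For instance, the posterior of \cite{G25} contracts at the pointwise rate $n^{-\alpha/(2\alpha+d)}$ at every point near which $f_0$ is $\alpha$-H\"older, however rough $f_0$ is elsewhere (take $\nu=\alpha+d$).

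Finally, we compare classification with estimation.

\begin{theorem}\label{Theo:Conflict}
Let the prior be as in \eqref{Eq:Prior}, with $\rho>(\alpha+a)/(2\alpha+d)$. Then, for every $(f_0,\mu)$ satisfying \eqref{Eq:Bounded} and every $M>0$,
$$
E_{f_0}^{(n)}\Pi_n\Big(f:\|f-f_0\|_2\le Mn^{-\frac{\alpha}{2\alpha+d}}\,\Big|\,D^{(n)}\Big)\to0 .
$$
\end{theorem}

The map $t\mapsto(t+a)/(2t+d)$ is strictly decreasing, and $\beta<\alpha$ when $p<\infty$. In that case $\rho^*$ satisfies the hypothesis of Theorem \ref{Theo:Conflict}. So, under \eqref{Eq:Range} and for large $B$, any prior \eqref{Eq:Prior} that contracts at the rate $n^{-\alpha/(2\alpha+d)}$ around even one ground truth is polynomially sub-optimal for classification over $\Pcal$.

\section{Discussion}\label{Sec:Discussion}

We have shown that Besov-Laplace priors yield minimax classifiers for spatially inhomogeneous surfaces, including discontinuous ones, provided that they shrink less than is optimal for estimation. The reason can be read from the lower bound. The region where $|f_0-1/2|\le s$ has volume at most of order $s^\kappa$. When $p<\infty$, the whole Besov norm can be spent on that region, producing fine oscillations across the level $1/2$. These barely affect the $L^2$-error, but they determine the labels.

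At $\rho=\rho^*$, bias and noise are balanced at a single resolution level, as they would be for a linear smoother. This suggests that the sub-optimality of Gaussian priors in $L^2$ need not carry over to the excess risk, though we do not prove it. Our results also do not cover the hierarchical prior of \cite{DG25}. It would be interesting to know whether a hyper-prior can replace the validation step in Corollary \ref{Cor:Adapt}.

We do not claim that \eqref{Eq:Upper} is sharp outside the range \eqref{Eq:Range}. The bounds on $f_0$ in \eqref{Eq:Bounded} are used in our analysis of the posterior, but they do not affect the minimax rate. Indeed, flipping each label with probability $1/4$ turns $f_0$ into $1/4+f_0/2$, which leaves $g_0$ unchanged and halves the excess risk.

\section{Proofs}\label{Sec:Proof}

\subsection{Proof of Theorem \ref{Theo:Main}}

We use Theorem \ref{Theo:Local}, which is proved in Section \ref{Sec:ProofLocal}. From $2^{ja}\simeq n^\rho\theta_j$, we have
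\begin{equation}\label{Eq:Levels}
N_j\theta_j^2\simeq\Big(\theta_j\,n^{\frac{a-\rho d}{2a-d}}\Big)^{\frac{2a-d}{a}},\qquad
2^{j\beta}\theta_j\simeq\Big(\theta_j\,n^{\frac{\rho\beta}{\beta+a}}\Big)^{\frac{\beta+a}{a}} .
\end{equation}
Also, $r_n\to0$ and $\theta_{l_0}=o(r_n)$. The first term in $r_n$ decreases with $\rho$ and the second increases. They coincide at $\rho=\rho^*$, where $r_n=n^{-\beta/(2\beta+d)}$.

\paragraph{The upper bound.}
By the composition property, $\|w_0\|_{B^\alpha_{p\infty}}\lesssim1$ on $\Pcal$. By \eqref{Eq:Jackson} and Young's convolution inequality, the local bias \eqref{Eq:Bias} satisfies $\|b_j\|_p\le C_12^{-j\alpha}$. Let $J$ be the least level with
$$
N_J\theta_J^2\ge1\qquad\text{and}\qquad C_12^{-J\alpha}\le\theta_J^{1+\kappa/p}.
$$
Then $\theta_J\simeq r_n$ by \eqref{Eq:Levels}. For $j\ge J$ and $p<\infty$, Markov's inequality gives
\begin{equation}\label{Eq:BadSet}
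\theta_j\,\mu(b_j>\theta_j)\le B\theta_j^{1-p}(C_12^{-j\alpha})^p\le B2^{-(j-J)\alpha}\theta_J^{1+\kappa}.
\end{equation}
For $p=\infty$, the left side vanishes.

Let $C$ be the constant in the version of \eqref{Eq:Local} stated after \eqref{Eq:Bias}. The set $\{|f_0-1/2|\le C\theta_J\}$ contributes $O(\theta_J^{1+\kappa})$ to \eqref{Eq:Excess}. Its complement is the disjoint union of the sets $I_j=\{C\theta_j<|f_0-1/2|\le C\theta_{j+1}\}$, $j\ge J$, and $\mu(I_j)\lesssim\theta_j^\kappa$. If $x\in I_j$ and $\hat g_n(x)\ne g_0(x)$, then $|\hat f_n(x)-f_0(x)|>C\theta_j$. By \eqref{Eq:Lip}, the probability of this is bounded by the right side of \eqref{Eq:Local}, unless $b_j(x)>\theta_j$. Therefore
$$
E_{f_0}^{(n)}\Ecal(\hat g_n)\lesssim\theta_J^{1+\kappa}+\sum_{j\ge J}\Big[\theta_j^{1+\kappa}e^{-cN_j\theta_j^2}+\theta_j\,\mu(b_j>\theta_j)\Big]+e^{-n^c}.
$$
Since $N_j\theta_j^2\ge2^{(j-J)(2a-d)}$, this and \eqref{Eq:BadSet} prove \eqref{Eq:Upper}. Taking $\rho=\rho^*$ also gives the upper bound on the minimax risk.

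\paragraph{A family of ground truths.}
From now on, \eqref{Eq:Range} holds and $\mu$ is uniform. We first construct $G:\R^d\to[-2,1/2]$, with compact support in $(0,1)^d$, such that:
\begin{itemize}
\item $G=-2$ on a ball $O$, and $G$ is orthogonal to all polynomials of degree less than $S$;
\item $\mu(|1+G|\le t)\lesssim t^\kappa$ for all $t>0$;
\item $\varpi_S(G,t)_p\lesssim t^{\alpha'}$ for $t\le1$ and some $\alpha'>\alpha$, the modulus being taken on $\R^d$.
\end{itemize}
Take a radial $G_1$ with values in $[-2,0]$, equal to $-2$ for $|y|\le1$ and to $0$ for $|y|\ge3$. Let it be smooth and different from $-1$ off the sphere $|y|=2$, and near that sphere let
$$
1+G_1(y)=\sgn(|y|-2)\,\big||y|-2\big|^{1/\max\{\kappa,1\}} .
$$
The set $\{|1+G_1|\le t\}$ has volume $O(t^{\kappa})$ for $t<1/2$. If $\kappa\le1$, then $G_1$ is smooth and we take $\alpha'=S$. If $\kappa>1$, its differences of order $S$ and step $t$ are $O(t^{1/\kappa})$ within distance $2St$ of the sphere, and $O(t^Su^{1/\kappa-S})$ at any larger distance $u$. We may then take $\alpha'=1/\kappa+1/p$, which exceeds $\alpha$ because $\kappa\beta<1$. To obtain $G$, shrink $G_1$ into a small ball in $(0,1)^d$, and subtract a smooth function with the same moments, supported in a fixed disjoint ball. If the first ball is small enough, this correction is bounded by $1/2$.

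For small $s>0$, put $h:=s^{1/\beta}$ and $R:=h\lfloor s^{\kappa/d}/h\rfloor$. Since $\kappa\beta<d$, we have $R^d\simeq s^\kappa$. Tile $[0,R]^d$ with cubes $z_i+[0,h]^d$. For $\eta=(\eta_i)$ with entries in $\{0,1\}$, define
$$
f^\eta:=\tfrac12+s+F+\Gamma^\eta,\qquad
\Gamma^\eta(y):=s\sum_i\eta_iG\Big(\frac{y-z_i}h\Big),
$$
where $F(y):=c_0|y|^{d/\kappa}\chi(|y|/R)$. Here $\chi$ is smooth and non-decreasing, equal to $0$ on $[0,2\sqrt d]$ and to $1$ on $[3\sqrt d,\infty)$, and $c_0>0$ is fixed so that $F\le1/8$ on $I$.

We check that $(f^\eta,\mu)\in\Pcal$ for $B$ large, uniformly in $\eta$ and small $s$. Clearly $1/4\le f^\eta\le3/4$. A dyadic partition of unity splits $F$ into pieces supported on $\{|y|\simeq t\}$, with $B^\alpha_{p1}$-norms $O(t^{d/\kappa+d/p-\alpha})$. The exponent is positive because $\kappa\beta<d$, so $\|F\|_{B^\alpha_{p1}}\lesssim1$. Next,
$$
\varpi_S(\Gamma^\eta,t)_p\lesssim sR^{d/p}\min\{1,(t/h)^{\alpha'}\},
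$$
so that $\|\Gamma^\eta\|_{B^\alpha_{p1}}\lesssim s^{1+\kappa/p}h^{-\alpha}=1$. Finally, consider the set $\{|f^\eta-1/2|\le t\}$. For $t<s$, it lies in $[0,R]^d$ and has measure $O(R^d(t/s)^\kappa)=O(t^\kappa)$. For $t\ge s$, it lies in a ball of radius $O(R+t^{\kappa/d})$, again of measure $O(t^\kappa)$.

We record two facts. First, for $f,f'$ with values in $[1/4,3/4]$ and any event $A$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{Eq:Change}
P_{f'}^{(n)}(A)^2\le\Big(1+\int\frac{(f'-f)^2}{f(1-f)}\Big)^nP_f^{(n)}(A)\le e^{6n\|f-f'\|_2^2}P_f^{(n)}(A).
\end{equation}
Second, let $x\in[0,R]^d$. If $F(y)\ne0$, then $|y|\le2|y-x|$, so that $F\lesssim2^{-jd/\kappa}\Delta^{d/\kappa}$. If $\theta_j\simeq r_n$, then $2^{-j\beta}\lesssim\theta_j$ by \eqref{Eq:Levels}, and hence $2^{-jd/\kappa}=o(\theta_j)$. For such $j$ and all large $n$,
\begin{equation}\label{Eq:Far}
0\le F\le\theta_j\Delta^{d/\kappa}.
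\end{equation}

\paragraph{The minimax lower bound.}
We use Assouad's method, as in \cite{AT07}. Take $s=n^{-\beta/(2\beta+d)}$, so that $ns^2h^d=1$. Let $\eta$ and $\eta'$ differ only in their $i$th entry. At $x\in z_i+hO$, the two surfaces take the values $1/2+s$ and $1/2-s$. Since $n\|f^\eta-f^{\eta'}\|_2^2\le4$, it follows from \eqref{Eq:Change} that the two error probabilities of any classifier at $x$ sum to at least a positive constant. Integrating over $x$, summing over $i$ and averaging over $\eta$ gives an average excess risk $\gtrsim sR^d\simeq s^{1+\kappa}$. This also proves the lower bound for $\hat g_n$ when $\rho=\rho^*$.

\paragraph{The lower bound for $\rho<\rho^*$.}
Choose $s=h^\beta$ so that $s=c_1h^{-a}/(n\tau_n)$, for a small constant $c_1$. Then $s\simeq r_n$. Let $f_0=f^\eta$ with all $\eta_i=1$, and let $w^*$ be the constant $H^{-1}(1/2+s)$. The residual is $f_0-H\circ w^*=F+\Gamma^\eta$. When $2^lh\le1$, we Taylor-expand $e_k$ on each cube of the tiling and use the vanishing moments of $G$. Otherwise we use $|\Gamma^\eta|\le2s$. Since $S>a$, for all $k$,
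$$
\Big|\int\Gamma^\eta e_k\Big|\le Csv_l\min\{1,(2^lh)^S\}\le Csv_l(2^lh)^a=Cc_1v_l\theta_l\le\tfrac18v_l\theta_l ,
$$
once $c_1$ is fixed small enough.

Let $j$ be the largest level with $\theta_j\le c_2s$. By the last display and \eqref{Eq:Far}, condition \eqref{Eq:Residual} holds at every $x\in[0,R]^d$ for large $n$, with $M$ independent of $c_2$. We may therefore fix $c_2$ so small that $C\theta_j<s$, with $C$ from \eqref{Eq:Local}. As $\rho<\rho^*$, \eqref{Eq:Levels} gives $N_j\theta_j^2\to\infty$. By \eqref{Eq:Lip}, $\hat g_n(x)=1$ with probability tending to one, uniformly in $x\in[0,R]^d$. But $f_0=1/2-s$ on $\bigcup_i(z_i+hO)$, a set of measure $\simeq s^\kappa$. Hence $E_{f_0}^{(n)}\Ecal(\hat g_n)\gtrsim r_n^{1+\kappa}$.

\paragraph{The lower bound for $\rho>\rho^*$.}
For a large constant $T$, let $j$ be the least level with $N_j\theta_j^2\ge T$. Put $s=\theta_j\simeq r_n$, and let $f_0=1/2+s+F$. Fix $x\in[0,R]^d$, and define
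$$
f_1:=f_0-T\theta_j1\{\Delta\le T\},\qquad w^*:=H^{-1}(1/2+s-T\theta_j).
$$
For large $n$, $f_1$ takes values in $[1/4,3/4]$, and by \eqref{Eq:Far},
$$
0\le f_1-H\circ w^*=F+T\theta_j1\{\Delta>T\}\le\theta_j(\Delta^{d/\kappa}+\Delta).
$$
Theorem \ref{Theo:Local} thus applies to the ground truth $f_1$, with constants independent of $T$. For $T$ and then $n$ large, with $P_{f_1}^{(n)}$-probability at least $1/2$,
$$
\hat f_n(x)\le1/2+(1-T+C)\theta_j<1/2 .
$$
Moreover, $n\|f_1-f_0\|_2^2\lesssim T^{2+d}N_j\theta_j^2=O(1)$. By \eqref{Eq:Change}, $P_{f_0}^{(n)}(\hat g_n(x)=0)\gtrsim1$, uniformly in $x\in[0,R]^d$. Since $f_0=1/2+s$ on this cube, $E_{f_0}^{(n)}\Ecal(\hat g_n)\gtrsim sR^d\simeq r_n^{1+\kappa}$.\qed

\subsection{Proof of Corollary \ref{Cor:Adapt}}

Condition on the first $n_1$ observations, which fixes the $K=O(\log n)$ candidates. For a candidate $g$, let $\hat\Ecal(g)$ be its error frequency on the remaining observations, minus that of $g_0$. This is an average of bounded independent variables with mean $\Ecal(g)$ and variance at most
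$$
\mu(g\ne g_0)\le\inf_{t>0}\big\{Bt^\kappa+\Ecal(g)/(2t)\big\}\lesssim\Ecal(g)^{\frac{\kappa}{1+\kappa}} .
$$
Let $z>0$ and $u=(z+\log K)/n$. By Bernstein's and Young's inequalities, with probability at least $1-2e^{-z}$, all candidates satisfy
$$
|\hat\Ecal(g)-\Ecal(g)|\le\tfrac12\Ecal(g)+C\big(u^{\frac{1+\kappa}{2+\kappa}}+u\big).
$$
Since $\check g_n$ minimises $\hat\Ecal$, integrating over $z$ and taking expectations yields
$$
E_{f_0}^{(n)}\Ecal(\check g_n)\le3\min_gE_{f_0}^{(n)}\Ecal(g)+C\Big(\frac{\log\log n}{n}\Big)^{\frac{1+\kappa}{2+\kappa}} .
$$
One of the scalings is within a factor $2$ of $n_1^{\rho^*-1}$, so the first term is bounded by \eqref{Eq:Upper} with $\rho=\rho^*$. The second is negligible, because $\kappa\beta<d$ is equivalent to $\beta/(2\beta+d)<1/(2+\kappa)$.\qed

\subsection{Proof of Theorem \ref{Theo:Local}}\label{Sec:ProofLocal}

Write $\Eb$ for the posterior expectation, $\Pn$ for the average over the sample, and $w=\sum_kw_ke_k$ for a realisation of $W$. Under the prior, the $w_k$ are independent, with densities proportional to $e^{-|z|/\sigma_l}$, where
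$$
\sigma_l=\tau_n2^{-l(a-d)}=1/(N_l\theta_l).
$$
Let $V=\sum_kV_k(w)e_k$ be a finite wavelet sum whose coefficients are locally Lipschitz in each coordinate and, with their derivatives, of at most polynomial growth. The likelihood is bounded, and the derivative of its logarithm in $w_k$ is $-n\Pn[(H(w)-Y)e_k]$. Integrating by parts in each $w_k$, conditionally on the other coordinates, gives
\begin{equation}\label{Eq:Stein}
\Eb\,\Pn\big[(H(w)-Y)V\big]+\Eb\sum_kv_l\theta_l\sgn(w_k)V_k=\frac1n\Eb\sum_k\frac{\partial V_k}{\partial w_k}.
\end{equation}
Since $\theta_l$ grows geometrically, the levels below $j$ contribute to the second term at most
\begin{equation}\label{Eq:Coarse}
\Big|\sum_{k:\,l<j}v_l\theta_l\sgn(w_k)V_k\Big|=\Big|\int\pi_jV\sum_{k:\,l<j}\theta_l\sgn(w_k)e_k\Big|\le C\theta_j\|\pi_jV\|_1 .
\end{equation}

\paragraph{Step 1: the design and the finest levels.}
Let $L$ be the least level with $\theta_L\ge C_0$, for a constant $C_0\ge1$ fixed below. Then $N_L\simeq n^{1-\rho d/a}$ is a positive power of $n$. Let $\delta\in(0,1)$ be a small dyadic constant. Until it is fixed in Step 3, constants that depend on it are written $C_\delta$.

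Partition $I$ into cubes $Q$ of side $\delta2^{-L}$, called cells. Let $\Omega_n$ be the event that every cell contains at most $2Bn|Q|$ covariates, of which at least $n|Q|/(2B^2)$ carry each of the two labels. By \eqref{Eq:Bounded} and Chernoff's bound, $P_{f_0}^{(n)}(\Omega_n^c)\le e^{-n^c}$ for large $n$. We work on $\Omega_n$.

For $l\ge L$, the support of $e_k$ contains at most $CN_L$ covariates, with $C$ independent of $\delta$ and $C_0$. We may thus fix $C_0$ so that
$$
n\big|\Pn[(H(w)-Y)e_k]\big|\le N_L\theta_L/2\le1/(2\sigma_l),\qquad l\ge L .
$$
Taking $V=w_k|w_k|e_k$ in \eqref{Eq:Stein} gives $\Eb w_k^2/(2\sigma_l)\le2\Eb|w_k|$, and hence
\begin{equation}\label{Eq:Tail}
(\Eb w_k^2)^{1/2}\le4\sigma_l,\qquad l\ge L .
\end{equation}

\paragraph{Step 2: a localised vector field.}
In Steps 2 and 3, $x\in I$ is arbitrary, $l_0<j<L$ satisfies $N_j\theta_j^2\ge1$, and $w^*\in\Vcal_j$ satisfies $\|w^*\|_\infty\le M$. We do not yet assume \eqref{Eq:Residual}. Note that $\sigma_j\le\theta_j$ and $1/n\le v_j\theta_j^2$.

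For $j\le l<L$, put $\epsilon_l:=2^{-(l-j)(d+1)}$, and let $\gamma_l$ be the odd function with derivative $\gamma_l'(z)=\min\{1,\epsilon_le^{|z|/(2\sigma_l)}\}$. It is a smoothed soft-thresholding map, and
\begin{equation}\label{Eq:Gamma}
\gamma_l'(z)\le\epsilon_l+\frac{|\gamma_l(z)|}{2\sigma_l},\qquad |z-\gamma_l(z)|\le2\sigma_l\log(1/\epsilon_l).
\end{equation}
Indeed, the first relation is an equality for $|z|\le2\sigma_l\log(1/\epsilon_l)$, and $\gamma_l'=1$ beyond that point.

Let $\Kcal$ be the set of wavelet indices with $j\le l<L$. The functions $e_k$, $k\in\Phi_j\cup\Kcal$, form an orthogonal basis of $\Vcal_L$. Put $u:=w-w^*$, $\omega(y):=e^{-\delta2^j|y-x|}$ and $\omega_k:=\omega(x_k)$. Define
$$
U:=\sum_{k\in\Phi_j\cup\Kcal}U_ke_k,\qquad V:=\sum_{k\in\Phi_j\cup\Kcal}\omega_kU_ke_k,
$$
where $U_k:=v_j^{-1}\int ue_k$ for $k\in\Phi_j$, and $U_k:=\gamma_l(w_k)$ for $k\in\Kcal$. By orthogonality,
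\begin{equation}\label{Eq:Coef}
v_l|U_k|\le C\int_{\supp e_k}|U| .
\end{equation}
By \eqref{Eq:Tail}, \eqref{Eq:Gamma} and $a>d$, the difference $\zeta:=|u-U|$ satisfies, at every $y\in I$,
\begin{equation}\label{Eq:Zeta}
(\Eb\zeta(y)^2)^{1/2}\le C\sum_{l\ge j}(1+l-j)\sigma_l\le C\sigma_j\le C\theta_j .
\end{equation}

Set
$$
m(y):=\Eb|U(y)|,\qquad\Theta:=\sum_{k\in\Kcal}\omega_kv_l\theta_l\,\Eb|U_k| .
$$
We have $\omega\simeq\omega_k$ on $\supp e_k$, and $\omega_k\simeq1$ if $e_k(x)\ne0$. Also $v_l\theta_l\ge v_j\theta_j$. Using \eqref{Eq:Coef} for $k\in\Phi_j$, and \eqref{Eq:Zeta}, we obtain
\begin{equation}\label{Eq:Recover}
\Eb|u(x)|\le C\Big(\theta_j+\frac1{v_j}\int\omega m+\frac{\Theta}{v_j\theta_j}\Big).
\end{equation}

We now insert $V$ into \eqref{Eq:Stein}. In the second term, the indices in $\Kcal$ contribute exactly $\Theta$. By \eqref{Eq:Coarse} and \eqref{Eq:Coef}, the coarser ones contribute at most $C\theta_j\int\omega m$ in absolute value. The divergence on the right side does not depend on the basis chosen for $\Vcal_j$, so it equals $\sum_{\Phi_j}\omega_k+\sum_{\Kcal}\omega_k\gamma_l'(w_k)$. The weights $\omega_k$ of level $l$ sum to at most $C_\delta2^{(l-j)d}$. By \eqref{Eq:Gamma}, the right side of \eqref{Eq:Stein} is then at most $C_\delta/n+\Theta/2$. Altogether,
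\begin{equation}\label{Eq:Energy}
\Eb\,\Pn\big[(H(w)-Y)V\big]+\tfrac12\Theta\le C\theta_j\int\omega m+C_\delta v_j\theta_j^2 .
\end{equation}

\paragraph{Step 3: lower bounds for the likelihood term.}
Let $\Lambda(z):=z^2/(1+|z|)$. This function is even and convex, with $\Lambda(0)=0$ and $\Lambda(2z)\le4\Lambda(z)$. We show that, for small enough $\delta$,
\begin{align}
\Eb\,\Pn\big[(H(w)-Y)V\big]&\ge c\int\omega m-C_\delta v_j\qquad\text{if }w^*=0,\label{Eq:Coercive1}\\
\Eb\,\Pn\big[(H(w)-H(w^*))V\big]&\ge c\int\omega\Lambda(m)-C_\delta v_j\theta_j^2 .\label{Eq:Coercive2}
\end{align}
For a large constant $C_2$, depending only on $d$ and the wavelets, define the local averages
$$
A_l(y):=\frac1{v_l}\int_{I\cap\{|z-y|\le C_22^{-l}\}}|U(z)|\,dz,\qquad A:=A_L+\sum_{l=j}^{L-1}2^{j-l}A_l .
$$
Then $A$ is the integral of $|U|$ against a symmetric non-negative kernel of bounded mass, supported on $|z-y|\le C_22^{-j}$, where $\omega(z)\simeq\omega(y)$. By Jensen's inequality and Fubini's theorem,
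\begin{equation}\label{Eq:Average}
\int\omega A\le C\int\omega|U|,\qquad\int\omega\Lambda(A)\le C\int\omega\Lambda(U).
\end{equation}

Let $y$ lie in the same cell as $X_i$. Expanding $U\in\Vcal_L$ in the scaling functions of level $L$, and using their Lipschitz bounds, gives $|U(X_i)-U(y)|\le C\delta A_L(y)$. If $e_k(X_i)\ne0$, then $|\omega_k-\omega(y)|\le C\delta2^{j-l}\omega(y)$, and $|U_k|\le CA_l(y)$ by \eqref{Eq:Coef}. Hence $|V(X_i)-\omega(y)U(X_i)|\le C\delta\omega(y)A(y)$. With $u_i=u(X_i)$ and $\zeta_i=\zeta(X_i)$, we conclude that
\begin{equation}\label{Eq:Commutator}
\max\Big\{|u_i-U(y)|,\ \Big|\frac{V(X_i)}{\omega(y)}-u_i\Big|\Big\}\le\zeta_i+C\delta A(y).
\end{equation}

Suppose first that $w^*=0$. For all $z\in\R$, $H(z)z\ge z_+-1$ and $(H(z)-1)z\ge z_--1$. By \eqref{Eq:Commutator},
$$
(H(u_i)-Y_i)V(X_i)\ge\omega(y)\big[U(y)_\pm-1-2\zeta_i-C\delta A(y)\big],
$$
with the positive part if $Y_i=0$ and the negative part if $Y_i=1$. Average over $y$ in the cell of $X_i$, and then over $i$. On $\Omega_n$ both labels occur in every cell with frequency bounded below, so the terms $U_\pm$ give at least $(2B^2)^{-1}\int\omega|U|$. The terms with $A$ cost at most $C\delta\int\omega A$, which \eqref{Eq:Average} absorbs for small $\delta$. By \eqref{Eq:Zeta}, the remaining terms cost at most $C\int\omega\le C_\delta v_j$ in posterior expectation. This proves \eqref{Eq:Coercive1}.

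For general $w^*$, let $h_i:=H(w(X_i))-H(w^*(X_i))$. Since $\|w^*\|_\infty\le M$, we have $h_iu_i\ge c_3\Lambda(u_i)$ with $c_3>0$ depending only on $M$. From $|h_i|\le\min\{1,|u_i|\}$, we also get
$$
|h_i|\zeta_i\le\tfrac14c_3\Lambda(u_i)+C\zeta_i^2,\qquad|h_i|A(y)\le2\Lambda(u_i)+2\Lambda(A(y)).
$$
Further, \eqref{Eq:Commutator} and $\Lambda(\delta z)\le\delta\Lambda(z)$ give $\Lambda(U(y))\le C[\Lambda(u_i)+\zeta_i^2+\delta\Lambda(A(y))]$. For small $\delta$, it follows that
\begin{align*}
h_iV(X_i)&\ge\omega(y)\big[\tfrac12c_3\Lambda(u_i)-C\zeta_i^2-C\delta\Lambda(A(y))\big]\\
&\ge\omega(y)\big[c\Lambda(U(y))-C\zeta_i^2-C\delta\Lambda(A(y))\big].
\end{align*}
Average as before, and use \eqref{Eq:Average}, \eqref{Eq:Zeta} and $\Eb\Lambda(U)\ge\Lambda(m)$. This proves \eqref{Eq:Coercive2}. We now fix $\delta$. It does not depend on $n$, $j$, $x$ or $w^*$.

\paragraph{Step 4: the posterior is bounded at every point.}
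Take $w^*=0$. Let $j$ be the largest level with $\theta_j\le c_4$, where $c_4<1$ is so small that the first term on the right of \eqref{Eq:Energy} is at most half of the first term on the right of \eqref{Eq:Coercive1}. For large $n$, this level is admissible in Step 2, and $\theta_j\simeq1$. The two inequalities give $\int\omega m+\Theta\le Cv_j$. Since $x$ was arbitrary, \eqref{Eq:Recover} yields
\begin{equation}\label{Eq:Apriori}
\sup_{y\in I}\Eb|w(y)|\le C\qquad\text{on }\Omega_n .
\end{equation}

\paragraph{Step 5: conclusion.}
Let $x$, $j$ and $w^*$ be as in the theorem. If $j\ge L$, then $\theta_j\ge1$ and \eqref{Eq:Local} follows from \eqref{Eq:Apriori}. If $N_j\theta_j^2<1$, it is trivial for $C\ge e^c$. So assume that $j<L$ and $N_j\theta_j^2\ge1$.

For $k\in\Phi_j\cup\Kcal$, write $\Delta_k=\Delta(x_k)$ and $Z_k:=\Pn[(Y-H(w^*))e_k]$. The mean of $Z_k$ is the integral in \eqref{Eq:Residual}. Its summands are bounded by $C$ and have variance at most $Bv_l$. Since $\theta_j2^{(l-j)d}\le\theta_l\le C_0$, Bernstein's inequality gives
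$$
P_{f_0}^{(n)}\big(|Z_k-E_{f_0}^{(n)}Z_k|>v_j\theta_j\Delta_k\big)\le2\exp\big(-cN_j\theta_j^2\,2^{(l-j)d}\Delta_k\big).
$$
At most $C2^{(l-j)d}t^d$ indices of level $l$ have $\Delta_k\le t$. These probabilities therefore sum to at most $Ce^{-cN_j\theta_j^2/2}$. It remains to prove that $\Eb|u(x)|\le C\theta_j$ on the part of $\Omega_n$ where
$$
|Z_k|\le\tfrac18v_l\theta_l+(M+1)v_j\theta_j\Delta_k^M\qquad\text{for all }k\in\Phi_j\cup\Kcal .
$$

If $|Z_k|>v_l\theta_l/4$, then $2^{(l-j)(a-d)}\le8(M+1)\Delta_k^M$, so that $2^{l-j}$ is bounded by a constant times a fixed power of $\Delta_k$. Since $v_j=v_l2^{(l-j)d}$, there is a constant $M'$ such that
$$
|Z_k|\le\tfrac14v_l\theta_l1\{k\in\Kcal\}+C\theta_jv_l2^{j-l}\Delta_k^{M'}\qquad\text{for all }k\in\Phi_j\cup\Kcal .
$$
By \eqref{Eq:Coef}, and summing the geometric series over levels,
$$
\Eb\,\Pn\big[(Y-H(w^*))V\big]=\sum_k\omega_kZ_k\Eb U_k\le\tfrac14\Theta+C\theta_j\int\omega\Delta^{M'}m .
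$$
By \eqref{Eq:Apriori} and \eqref{Eq:Zeta}, $m$ is bounded by a constant, so $\Lambda(m)\ge cm^2$. Combining the last display with \eqref{Eq:Energy} and \eqref{Eq:Coercive2} gives
$$
c\int\omega m^2+\tfrac14\Theta\le C\theta_j\int\omega\Delta^{M'}m+Cv_j\theta_j^2 .
$$
The exponential decay of $\omega$ ensures that $\int\omega\Delta^{2M'}\le Cv_j$. By the Cauchy-Schwarz inequality, $\int\omega m^2+\Theta\le Cv_j\theta_j^2$, and then $\int\omega m\le Cv_j\theta_j$. Substituting into \eqref{Eq:Recover} gives $\Eb|u(x)|\le C\theta_j$.\qed

\subsection{Proof of Theorem \ref{Theo:Conflict}}

We keep the notation of Section \ref{Sec:ProofLocal} and work on $\Omega_n$. Let $j$ be the least level with $N_j\theta_j^2\ge1$. The assumption on $\rho$ implies $\rho>1/2$, so $j\to\infty$ and $N_j\theta_j^2\simeq1$. By \eqref{Eq:Levels},
\begin{equation}\label{Eq:Spread}
\theta_j\simeq n^{-\frac{a-\rho d}{2a-d}}\to0,\qquad n^{-\frac{\alpha}{2\alpha+d}}=o(\theta_j).
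\end{equation}

Fix $x\in I$. Since $\Vcal_j$ contains the constants, there is $e=\pm e_k$, $k\in\Phi_j$, with $e(x)\ge c$. Let $T(w):=n\Pn[(H(w)-Y)e]$. Its derivative in the direction $e$ is at most $n\Pn e^2\lesssim N_j\simeq\theta_j^{-2}$. Also, $n\theta_j\|e\|_1\lesssim\theta_j^{-1}$. Applying \eqref{Eq:Stein} and \eqref{Eq:Coarse} with $V=T(w)e$ gives
$$
\Eb T^2\lesssim\theta_j^{-1}\Eb|T|+\theta_j^{-2},\qquad\text{and hence}\qquad\Eb|T|\lesssim\theta_j^{-1}.
$$
Next take $V=\varphi(w(x)-w_0(x))e$, where $\varphi(z)=\max\{-t,\min\{z,t\}\}$ and $t>0$. The same two formulae give
$$
\Pi_n\big(|w(x)-w_0(x)|<t\,\big|\,D^{(n)}\big)\lesssim t/\theta_j ,
$$
uniformly in $x$.

If $\|f-f_0\|_2\le\varepsilon$, then $|f-f_0|\le2\varepsilon$ on a set of Lebesgue measure at least $3/4$. For small $\varepsilon$, \eqref{Eq:Bounded} implies that $|w-w_0|<C\varepsilon$ on that set. Integrating the last display over $x$, with $t=C\varepsilon$, we obtain
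$$
\Pi_n\big(\|f-f_0\|_2\le\varepsilon\,\big|\,D^{(n)}\big)\lesssim\varepsilon/\theta_j\qquad\text{on }\Omega_n .
$$
Taking $\varepsilon=Mn^{-\alpha/(2\alpha+d)}$, the claim follows from \eqref{Eq:Spread} and $P_{f_0}^{(n)}(\Omega_n^c)\to0$.\qed

\end{document}
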